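\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}

\title{Gaussian Quadratic Lifting via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

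\begin{abstract}
In ``Hypothesis Testing via Affine Detectors'' \cite{JN}, Juditsky and Nemirovski build tests from
convex-concave upper bounds on logarithms of moment-generating functions. The most demanding result
of that paper supplies such a bound for the pair $(\zeta,\zeta\zeta^T)$, where $\zeta$ is Gaussian with
uncertain mean and covariance. We give a short proof of this result: we raise the covariance to its
known upper bound by adding independent noise, and apply Jensen's inequality. This replaces the whole
matrix perturbation analysis of the original proof.
\par
The argument also yields a stronger statement. The Frobenius-norm remainder, present both in the original
bound and in its later refinement, can be deleted, together with the parameter which controls it.
\end{abstract}

\section{Introduction}
This note revisits the paper \cite{JN} of Juditsky and Nemirovski in the light of one elementary fact:
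\begin{quote}
Let $q$ be a quadratic function, convex or not, and let $\eta$ be a zero mean Gaussian vector. The average of
$q(z+\eta)$ differs from $q(z)$ by a constant {\sl independent of $z$}. By Jensen's inequality, the average of
$\e^{q(z+\eta)}$ is therefore at least a known multiple of $\e^{q(z)}$.
\end{quote}
The tests of \cite{JN} are based on {\sl detectors}, functions of the observation whose exponential moments are
controlled under both hypotheses.\footnote{The design of detectors by convex optimization is due to
Goldenshluger, Juditsky and Nemirovski \cite{GJN}. Bounding error probabilities by exponential moments goes back to
Chernoff \cite{Chernoff}.} The two results of \cite{JN} which concern us are the following.
\begin{itemize}
\item[A)] Given convex-concave bounds on the log-moment-generating functions for two families of distributions, a
saddle point yields an affine detector and a number $\epsilon_\star$ such that the resulting test with $K$
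observations has risk at most $\epsilon_\star^K$ \cite[Propositions 3.1, 3.2]{JN}.
\item[B)] An explicit bound of this kind holds for the {\sl quadratic lifting} $(\zeta,\zeta\zeta^T)$ of a Gaussian
vector with uncertain mean and covariance \cite[Proposition 5.1]{JN}. Thus A) also produces detectors which are
quadratic in $\zeta$.
\end{itemize}
No statement in \cite{JN} is labelled a theorem, so let us be precise about our claim. We prove both A) and B) in
full generality. Statement A), the ``main observation'' of \cite{JN}, is an immediate consequence of the
definitions; our few lines on it only condense the original argument. The simplification concerns B), which has the
longest proof in \cite{JN} and which we treat as the main theorem.

In \cite[Appendix A.3]{JN}, the moment-generating function is computed at the unknown covariance $\Theta$, and the
resulting formula is compared, term by term, with its value at a known matrix $\Theta_*\succeq\Theta$. This takes a
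mean value expansion of $\ln\Det$, an eigenvalue estimate for a resolvent, and several spectral and Frobenius
norm inequalities. It leaves a remainder depending on a bound $\delta$ on $\|\Theta^{1/2}\Theta_*^{-1/2}-I\|$.
Convexity is then obtained from a Schur complement description of an epigraph. The result reappears in
\cite[Proposition 4.1]{CGJNX}, \cite[Proposition 2.1]{JNest} and \cite[Chapter 2]{JNbook}. To the best of our
knowledge, these later treatments keep the perturbation argument and a remainder of the same type.

We compare the two {\sl distributions} before computing anything. A single application of Jensen's inequality then
takes care of all terms at once, and neither $\delta$ nor a remainder arises. Convexity needs no matrix argument
either, since our bound is, up to a linear term, a maximum of averages of log-moment-generating
functions.\footnote{The tools are classical. Adding an independent Gaussian vector is the standard way to compare
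Gaussian laws with ordered covariances; see Anderson \cite{Anderson} and, for the convex order, M\"uller
\cite{Muller}. The convex order does not apply directly here, as $\e^q$ need not be convex. The averaging property
of $q$ which we use instead is the degree two case of the stability of Wick polynomials under conditional
expectation \cite{Janson}. For a similar conditional Jensen step, comparing spherical and Gaussian quadratic forms,
see \cite[proof of Lemma A.3]{LinLu}. What we contribute is the use of these tools for B), and the improved bound.}

Section \ref{sect:setup} fixes terminology, and section \ref{sect:testing} proves A). Section \ref{sect:quadratic}
contains the comparison lemma, the strengthened form of B), and an example in which the new bound cannot be
improved. The derivation of B) from the lemma is in the appendix. No result of \cite{JN} is used in the proofs.

\section{Setup}\label{sect:setup}
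We follow the terminology of \cite{JN}. The observation space $\Omega$ is Euclidean, with inner product
$\langle\cdot,\cdot\rangle$. We write $\bS^d$ for the symmetric $d\times d$ matrices and $\bS^d_+$ for the positive
semidefinite ones; $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and the Frobenius norms. Horizontal and vertical
concatenations are denoted $[X,Y]$ and $[X;Y]$. Gaussian distributions may be degenerate.

\subsection{Regular data and the associated families}
A triple $\cH,\cM,\Phi$ is called {\sl regular data} if
\begin{itemize}
\item $\cH\subset\Omega$ is nonempty, closed and convex, and $\cH=-\cH$;
\item $\cM$ is a closed convex subset of a Euclidean space;
\item $\Phi:\cH\times\cM\to\bR$ is continuous, convex in the first argument and concave in the second.
\end{itemize}
For a Borel probability distribution $P$ on $\Omega$, consider the inequality
\begin{equation}\label{eq:family}
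\ln\bE_{\omega\sim P}\{\e^{\langle h,\omega\rangle}\}\leq\Phi(h;\mu).
\end{equation}
The {\sl regular family} $\cR[\cH,\cM,\Phi]$ consists of those $P$ for which every $h\in\cH$ satisfies
(\ref{eq:family}) with some $\mu\in\cM$. Its subset, the {\sl simple family} $\cS[\cH,\cM,\Phi]$, consists of those
$P$ for which one $\mu\in\cM$ serves all $h\in\cH$.

\subsection{Repeated observations}
Let $\omega_1,\dots,\omega_K\in\Omega$ be adapted to a filtration $\cF_0\subset\cF_1\subset\dots\subset\cF_K$. We say
that the observations {\sl obey} a family $\cP$ if, for every $t$, the conditional distribution of $\omega_t$ given
$\cF_{t-1}$ almost surely belongs to $\cP$. This covers i.i.d.\ samples, as well as the dependent observations of
\cite[section 3.2.2]{JN}.

\section{Testing with affine detectors}\label{sect:testing}
\subsection{Situation}
For $\chi=1,2$, let $\cH,\cM_\chi,\Phi_\chi$ be regular data and let $\cP_\chi=\cR[\cH,\cM_\chi,\Phi_\chi]$. Take
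$h\in\cH$ such that both quantities
$$
a_\chi=\sup_{\mu\in\cM_\chi}\Phi_\chi\big((-1)^\chi h;\mu\big)
$$
are finite, and put
\begin{equation}\label{eq:detector}
\phi(\omega)=\langle h,\omega\rangle+\half(a_1-a_2),\qquad \epsilon=\exp\{\half(a_1+a_2)\}.
\end{equation}
In \cite{JN}, $h$ comes from a saddle point $(h;\mu_1^*,\mu_2^*)$ of $\half[\Phi_1(-h;\mu_1)+\Phi_2(h;\mu_2)]$,
minimized in $h$ and maximized in $(\mu_1,\mu_2)$. The two suprema are then attained at $\mu_1^*$ and $\mu_2^*$, so
(\ref{eq:detector}) gives exactly the detector $\phi_*$ and the risk $\epsilon_\star$ of that paper.

\subsection{Risk bound}
\begin{proposition}[{\cite[Propositions 3.1, 3.2]{JN}}]\label{prop:test}
Let $K\geq1$ and $S_K=\sum_{t=1}^K\phi(\omega_t)$. If the observations obey $\cP_\chi$, then
\begin{equation}\label{eq:risk}
\bE\{\exp\{(-1)^\chi S_K\}\}\leq\epsilon^K.
\end{equation}
Consequently, the test which selects $\cP_1$ when $S_K\geq0$, and $\cP_2$ otherwise, errs with probability at most
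$\epsilon^K$ under either hypothesis.
\end{proposition}
{\bf Proof.} We have $(-1)^\chi\phi(\omega)=\langle(-1)^\chi h,\omega\rangle-a_\chi+\ln\epsilon$. Hence
(\ref{eq:family}) gives $\bE\{\e^{(-1)^\chi\phi(\omega_t)}\,|\,\cF_{t-1}\}\leq\epsilon$, and conditioning
successively on $\cF_{K-1},\dots,\cF_0$ gives (\ref{eq:risk}). An error requires $(-1)^\chi S_K\geq0$, so Markov's
inequality completes the proof. \hfill$\Box$

\section{Quadratic lifting of Gaussian observations}\label{sect:quadratic}
\subsection{Main observation}
For $(h,H)\in\bR^d\times\bS^d$, let $q_{h,H}(z)=h^Tz+\half z^THz$.
\begin{lemma}\label{lem:jensen}
Let $\theta\in\bR^d$ and $0\preceq\Theta\preceq\Theta_*$. For every $q=q_{h,H}$,
\begin{equation}\label{eq:jensen}
\ln\bE_{\zeta\sim\cN(\theta,\Theta)}\{\e^{q(\zeta)}\}\leq
\ln\bE_{\zeta\sim\cN(\theta,\Theta_*)}\{\e^{q(\zeta)}\}+\half\Tr([\Theta-\Theta_*]H),
\end{equation}
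where the value $+\infty$ is allowed.
\end{lemma}
{\bf Proof.} Let $\eta\sim\cN(0,\Theta_*-\Theta)$. For every $z\in\bR^d$, convexity of the exponential gives
$$
\bE\{\e^{q(z+\eta)}\}\geq\exp\big\{\bE\{q(z+\eta)\}\big\}=\exp\big\{q(z)+\half\Tr([\Theta_*-\Theta]H)\big\}.
$$
Average over $z\sim\cN(\theta,\Theta)$ independent of $\eta$, and note that then $z+\eta\sim\cN(\theta,\Theta_*)$.
\hfill$\Box$

\subsection{Situation and result}\label{sect:situation}
As in \cite[section 5.1.1]{JN}, the data are
\begin{itemize}
\item a nonempty bounded set $U\subset\bR^m$ and an affine map $\cA(u)=A[u;1]$, where $A\in\bR^{d\times(m+1)}$;
\item a nonempty convex compact set $\cU\subset\bS^d_+$ and a matrix $\Theta_*\succ0$ with $\Theta\preceq\Theta_*$
for all $\Theta\in\cU$;
\item a convex compact set $\cZ\subset\{Z\in\bS^{m+1}_+:Z_{m+1,m+1}=1\}$ which contains $[u;1][u;1]^T$ for all $u\in U$;
\item a number $\gamma\in(0,1)$.
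\end{itemize}
Let $\cQ(U,\cU)$ be the set of distributions of $(\zeta,\zeta\zeta^T)$ for $\zeta\sim\cN(\cA(u),\Theta)$ with
$u\in U$, $\Theta\in\cU$. On $\Omega=\bR^d\times\bS^d$ we use the inner product
$\langle(h,H),(z,Y)\rangle=h^Tz+\half\Tr(HY)$, so that $\langle(h,H),(\zeta,\zeta\zeta^T)\rangle=q_{h,H}(\zeta)$.
Let $B$ be the matrix $A$ with the row $[0,\dots,0,1]$ appended; thus $B[u;1]=[\cA(u);1]$. On the set
$$
\cH_\gamma=\{(h,H)\in\Omega:\ -\gamma\Theta_*^{-1}\preceq H\preceq\gamma\Theta_*^{-1}\}
$$
define, for $\Theta\in\cU$ and $c\geq0$,
\begin{align*}
D(H)&=-\half\ln\Det(I-\Theta_*^{1/2}H\Theta_*^{1/2}),\\
Q(h,H)&=\begin{bmatrix}H&h\\ h^T&0\end{bmatrix}+[H,h]^T[\Theta_*^{-1}-H]^{-1}[H,h],\\
\Phi^0(h,H;\Theta)&=D(H)+\half\Tr([\Theta-\Theta_*]H)+\half\max_{Z\in\cZ}\Tr\big(ZB^TQ(h,H)B\big),\\
\Phi^c(h,H;\Theta)&=\Phi^0(h,H;\Theta)+c\,\|\Theta_*^{1/2}H\Theta_*^{1/2}\|_F^2.
\end{align*}

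\begin{proposition}\label{prop:lift}
For every $c\geq0$, including $c=0$, the following holds.
\par{\rm (i)} For all $u\in U$, $\Theta\in\cU$ and $(h,H)\in\cH_\gamma$,
\begin{equation}\label{eq:bound}
\ln\bE_{\zeta\sim\cN(\cA(u),\Theta)}\big\{\exp\{h^T\zeta+\half\zeta^TH\zeta\}\big\}\leq\Phi^c(h,H;\Theta).
\end{equation}
\par{\rm (ii)} The triple $\cH_\gamma,\cU,\Phi^c$ is regular data. Hence, by {\rm (i)},
$\cQ(U,\cU)\subset\cS[\cH_\gamma,\cU,\Phi^c]$.
\par{\rm (iii)} For every $\Theta\in\cU$, $\Phi^c(h,H;\Theta)\to\infty$ as $(h,H)$ goes to infinity in $\cH_\gamma$.
\end{proposition}
The proof is given in Appendix \ref{app:lift}.

\paragraph{Relation to the original statement.} Proposition 5.1 of \cite{JN} is the case
$c=\frac{\delta(2-\delta)}{2(1-\gamma)}$, where $\delta\in[0,2]$ satisfies
$\|\Theta^{1/2}\Theta_*^{-1/2}-I\|\leq\delta$ on $\cU$. This is the constant stated in the arXiv text from which we
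work; the proof given there arrives at the larger value $c=\frac{\delta(2+\delta)}{2(1-\gamma)}$. Both values are
nonnegative, so both versions are covered. In \cite[Proposition 2.1]{JNest}, the factor $1-\gamma$ in the second
value is refined to $1-\|\Theta_*^{1/2}H\Theta_*^{1/2}\|$. That remainder, too, can be deleted from the bound: apply
(\ref{eq:bound}) with $c=0$, $U=\{u\}$ and $\cZ=\{[u;1][u;1]^T\}$.

\subsection{Quadratic detectors}
Suppose that two Gaussian hypotheses on $\zeta\in\bR^d$ are described by two collections of data as in section
\ref{sect:situation}. Let $\Phi_1,\Phi_2$ be the corresponding functions $\Phi^0$, and let $\cH$ be the intersection
of the two domains. By Proposition \ref{prop:lift}, the problem
\begin{equation}\label{eq:opt}
\mathrm{Opt}=\min_{(h,H)\in\cH}\ \half\Big[\max_{\Theta\in\cU_1}\Phi_1(-h,-H;\Theta)
+\max_{\Theta\in\cU_2}\Phi_2(h,H;\Theta)\Big]
\end{equation}
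has a continuous, convex and coercive objective, so the minimum is attained. By Proposition \ref{prop:test}, a
minimizer gives a quadratic detector whose $K$-observation test has risk at most $\exp\{K\,\mathrm{Opt}\}$.

\paragraph{Illustration.} Let $A=0$ for both hypotheses, and let
$$
\cU_1=\{\Theta:0\preceq\Theta\preceq I\},\qquad\cU_2=\{\sigma^2I\},\qquad 1<\sigma^2\leq1+2\gamma,
$$
with $\Theta_*=I$ and $\Theta_*=\sigma^2I$, respectively. The point $h=0$, $H=-tI$ with
$t=(\sigma^2-1)/(2\sigma^2)$ is feasible in (\ref{eq:opt}), and gives
$$
\e^{\mathrm{Opt}}\leq[(1-t)(1+\sigma^2t)]^{-d/4}=\Big(\frac{2\sigma}{1+\sigma^2}\Big)^{d/2}=\int\sqrt{p_1p_2},
$$
where $p_1,p_2$ are the densities of $\cN(0,I)$ and $\cN(0,\sigma^2I)$. No detector $\phi$, quadratic or not,
satisfies (\ref{eq:risk}) with a smaller $\epsilon$, because
$(\int\sqrt{p_1p_2})^2\leq\int\e^{-\phi}p_1\int\e^{\phi}p_2$. Thus the remainder-free bound is exact here. Using any
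$c>0$ for the first hypothesis makes the optimal value strictly larger: the objective increases wherever $H\neq0$,
and it is nonnegative when $H=0$, while $\mathrm{Opt}<0$.

\appendix
\section{Proof of Proposition \ref{prop:lift}}\label{app:lift}
The difference $\Phi^c-\Phi^0$ is a nonnegative, continuous, convex function of $H$ alone, so it suffices to treat
$c=0$.

\paragraph{1$^0$. The bound.} Let $(h,H)\in\cH_\gamma$, $q=q_{h,H}$ and $M=\Theta_*^{-1}-H\succ0$. Since
$q(\theta+x)=q(\theta)+(H\theta+h)^Tx+\half x^THx$, completing the square gives the usual Gaussian integral
\begin{align}
\Lambda(h,H;\theta)&:=\ln\bE_{\zeta\sim\cN(\theta,\Theta_*)}\{\e^{q(\zeta)}\}
=q(\theta)+\ln\int_{\bR^d}\frac{\exp\{(H\theta+h)^Tx-\half x^TMx\}}{\sqrt{\Det(2\pi\Theta_*)}}\,dx\nonumber\\
&=D(H)+q(\theta)+\half(H\theta+h)^TM^{-1}(H\theta+h)\label{eq:square}\\
&=D(H)+\half[\theta;1]^TQ(h,H)[\theta;1].\label{eq:form}
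\end{align}
For $\theta=\cA(u)$ with $u\in U$, the last term equals $\half\Tr(ZB^TQ(h,H)B)$ with $Z=[u;1][u;1]^T\in\cZ$.
Substituting (\ref{eq:form}) into (\ref{eq:jensen}) proves (i).

\paragraph{2$^0$. Regularity.} The set $\cH_\gamma$ is nonempty, closed, convex and symmetric. The function $\Phi^0$
is affine in $\Theta$, and it is continuous because $D$, $Q$ are continuous and $\cZ$ is compact. It remains to check
convexity in $(h,H)$. Every
$Z=\left[\begin{smallmatrix}V&w\\ w^T&1\end{smallmatrix}\right]\in\cZ$ is a matrix of moments: we have
$V-ww^T=[I,-w]Z[I,-w]^T\succeq0$, and $Z=\bE\{[v;1][v;1]^T\}$ for $v\sim P_Z:=\cN(w,V-ww^T)$. Averaging
(\ref{eq:form}) over $\theta=\cA(v)$, we obtain
\begin{equation}\label{eq:average}
\Phi^0(h,H;\Theta)=\half\Tr([\Theta-\Theta_*]H)+\max_{Z\in\cZ}\,\bE_{v\sim P_Z}\{\Lambda(h,H;\cA(v))\}.
\end{equation}
As a log-moment-generating function, $\Lambda$ is convex in $(h,H)$ by H\"older's inequality. Averages and maxima
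preserve convexity, and (ii) follows.

\paragraph{3$^0$. Coercivity.} As in \cite{JN}, we isolate the term quadratic in $h$. Bound the maximum in
(\ref{eq:average}) from below by fixing one $Z\in\cZ$. By (\ref{eq:square}), $\Phi^0(h,H;\Theta)$ is then at least
$\half h^TM^{-1}h$ plus an affine function of $h$ whose coefficients are continuous in $H$. Since $H$ ranges over a
compact set on which $M\succ0$, there are $\alpha>0$ and $C<\infty$ such that
$$
\Phi^0(h,H;\Theta)\geq\alpha\|h\|_2^2-C(1+\|h\|_2)\qquad\forall(h,H)\in\cH_\gamma.
$$
Going to infinity in $\cH_\gamma$ forces $\|h\|_2\to\infty$, which proves (iii). \hfill$\Box$

\end{document}
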